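# How Tight Can It Be? Semi-Explicit MMD Estimation under Arbitrary Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mean embedding of a target distribution has a closed form, the squared maximum mean discrepancy (MMD) can be estimated from one sample. For the exponential kernel $e^{bxy}$, the known guarantee for this semi-explicit estimator excludes all Gaussians, while the known lower bound is built from Gaussians. We ask what the optimal accuracy is when both bounds must hold under the same tail assumption. We answer this for every kernel and every tail class: up to universal constants, the minimax risk is a Hellinger modulus of continuity, and the semi-explicit estimator attains it without knowing the class. For the exponential kernel under $\mathbb E e^{\lambda X^2}\le L$, the rate is $N^{-\min\{1/2,\,1-b^2/(4\lambda^2)\}}$, which is parametric exactly when $\lambda\ge b/\sqrt2$. We also find the null limit law for every Gaussian on the line that has an embedding but lies outside the classical theory. Near the edge of this range, the two-sample estimator is, with high probability, more accurate than the semi-explicit one by an arbitrarily large factor.

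## 1 INTRODUCTION

Kernel mean embeddings (Smola et al., 2007) represent probability measures as elements of a reproducing kernel Hilbert space (RKHS). The distance between two embeddings is the maximum mean discrepancy (MMD; Gretton et al., 2012), a standard criterion for testing and calibration. For bounded kernels it can be estimated at rate $N^{-1/2}$, and this rate is optimal for radial kernels (Tolstikhin et al., 2016).

In calibration one of the two distributions is a model, and its embedding can often be computed. Chamakh and Szabó (2021) use this to define a semi-explicit estimator, and they analyze it also for the unbounded kernel $e^{bxy}$. Their upper bound assumes $\mathbb Ee^{\lambda X^2}<\infty$ for all $\lambda$, which, as they point out, no Gaussian satisfies. Their $N^{-1/2}$ lower bound is proved with Gaussians, and their experiments pair this kernel with Gaussian targets.

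Later work on unbounded kernels also centers on the parametric rate. Upper bounds are known for sub-Gaussian feature maps (Kalinke et al., 2025), and $N^{-1/2}$ lower bounds hold on general spaces over all distributions that have an embedding (Cribeiro-Ramallo et al., 2026). For the kernel Stein discrepancy, Gogolashvili (2026) obtains matching bounds when the kernel is square integrable. Under weaker moment conditions, Joly and Lugosi (2016) give upper bounds for median-of-means U-statistics.

This leaves a basic question. *Given a kernel and an assumption on the tails of the data, how accurately can the squared MMD be estimated, and how much is the analytical embedding worth?*

Our **contributions** are the following.

1. For every kernel, target and tail class, we determine the minimax risk up to universal constants and show that the semi-explicit estimators attain it (Theorems 1 and 2). On convex tail classes, knowing the target improves the risk by at most a universal factor (Corollary 1).
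2. We compute the rate for the Gaussian-exponentiated kernels in every dimension (Theorem 3). The squared MMD can be estimable at rate $N^{-1/2}$ even when the embedding is not.
3. For Gaussian data we derive the limit laws beyond the classical regime (Theorem 4 and Corollary 2), and show that the analytical embedding can make the typical error larger (Corollary 3).

Section 2 fixes notation, Section 3 recalls the estimators, and Section 4 states the results. Proofs and external statements follow in the supplement.

## 2 NOTATIONS

Let $k$ be a measurable kernel on a measurable space $\mathcal X$, with separable RKHS and feature map $\varphi(x)=k(\cdot,x)$. If $\mathbb E_P\sqrt{k(X,X)}<\infty$, then $P$ has the embedding $\mu_P=\mathbb E_P\varphi(X)$. We fix a known target $Q$ that has an embedding. The quantity to estimate is
$$\theta(P)=\mathrm{MMD}_k^2(P,Q)=\|\mu_P-\mu_Q\|^2 .$$

**Tail classes.** Fix a measurable size function $|\cdot|:\mathcal X\to[0,\infty)$ and a point $o$ with $|o|=0$. Examples are the Euclidean norm and $\|\varphi(x)-\varphi(o)\|$. Write $P'\preceq P$ if $P'(|X|\ge t)\le P(|X|\ge t)$ for all $t>0$.

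A *tail class* is a non-empty set $\mathcal P$ of distributions, all having embeddings, such that $P'\preceq P\in\mathcal P$ implies $P'\in\mathcal P$. Moment bounds, Orlicz norm bounds and bounds on the tail function define tail classes whenever they guarantee an embedding. For a bounded kernel, the set of all distributions is a tail class.

**Risk and modulus.** The minimax risk $R_{N,\delta}(\mathcal P)$ is the infimum of those $\varepsilon$ for which some possibly randomized estimator $\hat\theta$, based on $N$ i.i.d. observations, satisfies
$$\sup_{P\in\mathcal P}\Pr\nolimits_P\big(|\hat\theta-\theta(P)|>\varepsilon\big)\le\delta .$$
With $H^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$, the Hellinger modulus is the non-increasing function
$$\omega(n)=\sup\big\{|\theta(P_0)-\theta(P_1)|:\ P_0,P_1\in\mathcal P,\ H^2(P_0,P_1)\le 1/n\big\},\qquad n\ge1 .$$

We also write $D_{x,s}=(1-s)\delta_o+s\delta_x$ and $k_o(x,y)=\langle\varphi(x)-\varphi(o),\varphi(y)-\varphi(o)\rangle$. Convergence in distribution is denoted by $\Rightarrow$.

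## 3 MMD ESTIMATORS

### 3.1 Two-Sample Estimators

Let $X_1,\dots,X_N\sim P$ and $Y_1,\dots,Y_N\sim Q$ be independent, with empirical measures $P_N$ and $Q_N$. The classical estimators are $V_N^{(2)}=\|\mu_{P_N}-\mu_{Q_N}\|^2$ and
$$U_N^{(2)}=\frac1{N(N-1)}\sum_{i\ne j}\big[k(X_i,X_j)+k(Y_i,Y_j)\big]-\frac2{N^2}\sum_{i,j}k(X_i,Y_j).$$

### 3.2 Semi-Explicit Estimators

The estimators of Chamakh and Szabó (2021) use $\mu_Q$ in place of the second sample:
$$U_N=\frac1{N(N-1)}\sum_{i\ne j}\langle\varphi(X_i)-\mu_Q,\varphi(X_j)-\mu_Q\rangle,\qquad V_N=\|\mu_{P_N}-\mu_Q\|^2 .$$
Let $U_N^0$ denote $U_N$ computed with target $P$. Expanding the inner products gives
$$U_N-\theta(P)=2\langle\mu_{P_N}-\mu_P,\mu_P-\mu_Q\rangle+U_N^0,\tag{1}$$
$$V_N-U_N=\frac1{N(N-1)}\sum_i\|\varphi(X_i)-\mu_{P_N}\|^2.\tag{2}$$

## 4 RESULTS

### 4.1 Optimality on Every Tail Class

Our first result controls both estimators by the modulus. It does not require them to have finite variance.

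**Theorem 1 (Semi-explicit MMD concentration, arbitrary tails).** *Let $\mathcal P$ be a tail class, $N\ge2$ and $\delta\in(0,1)$. For every $P\in\mathcal P$, with probability at least $1-\delta$,*
$$\max\{|U_N-\theta(P)|,\ |V_N-\theta(P)|\}\le171\,\delta^{-2}\,\omega(N/\delta).$$

The same modulus is also a lower bound, and taking a median gives the optimal dependence on $\delta$.

**Theorem 2 (Minimax risk, arbitrary tails).** *Let $\mathcal P$ be a tail class, $0<\delta\le1/8$, $\ell=\log(1/\delta)$ and $N\ge3\ell$. For a universal constant $C_0$,*
$$\tfrac12\,\omega(5N/\ell)\le R_{N,\delta}(\mathcal P)\le C_0\,\omega(5N/\ell).$$
*The upper bound is attained by the median of the semi-explicit estimates on $\lceil\ell\rceil$ disjoint blocks of equal size.*

**Remarks:**

- **Adaptivity.** At any fixed $\delta\le 1/8$, both $U_N$ and $V_N$ are within a factor $342\,\delta^{-2}$ of the minimax risk. This holds simultaneously for all kernels, targets, size functions and tail classes. We have not optimized the constants. The squared kernel Stein discrepancy is covered as the case $\mu_Q=0$.
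- **A single distribution.** Take $\mathcal P=\{P':P'\preceq P\}$. Then no estimator can improve on the error of $U_N$ at $P$ by more than a constant factor on all distributions with tails no heavier than those of $P$. Dang et al. (2023) study a related notion of optimality for the scalar mean.
- **Related literature.** For *linear* functionals on convex classes, the modulus is known to give the minimax rate (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019), through estimators built from the class. For quadratic functionals this fails in general (Bickel and Ritov, 1988). The new point is that on a tail class the modulus also controls the degenerate term $U_N^0$ in (1).

**Corollary 1 (Worst-case value of the analytical embedding).** *In the setting of Theorem 2, let $\mathcal P$ be convex and $Q\in\mathcal P$. Let $R^{(2)}_{N,\delta}(\mathcal P)$ be the minimax risk for the squared MMD between two unknown members of $\mathcal P$, given $N$ observations from each. Then*
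$$R_{N,\delta}(\mathcal P)\le R^{(2)}_{N,\delta}(\mathcal P)\le160\,C_0\,R_{N,\delta}(\mathcal P).$$

### 4.2 Rates for the Gaussian-Exponentiated Kernel

Let $\mathcal X=\mathbb R^d$ with the Euclidean norm and $o=0$. For $a\ge0$ and $b>0$, consider
$$k(x,y)=e^{-a|x-y|^2+b\langle x,y\rangle},\qquad\mathcal P_{\lambda,L}=\{P:\mathbb E_Pe^{\lambda|X|^2}\le L\}.\tag{3}$$
The exponential kernel is the case $a=0$. Since $\sqrt{k(x,x)}=e^{b|x|^2/2}$, the set $\mathcal P_{\lambda,L}$ is a tail class when $\lambda\ge b/2$.

**Theorem 3 (Minimax rate, Gaussian-exponentiated kernel).** *Let $\lambda\ge b/2$, $L>1$ and $Q\in\mathcal P_{\lambda,L}$. For $N,\delta$ as in Theorem 2,*
$$R_{N,\delta}(\mathcal P_{\lambda,L})\asymp\Big(\frac{\log(1/\delta)}N\Big)^{\gamma},\qquad\gamma=\min\Big\{\frac12,\ \frac{(a+\lambda)^2-(a+b/2)^2}{\lambda(a+\lambda)}\Big\}.$$
*The implied constants depend only on $a,b,\lambda,L$, and not on $d$ or $Q$.*

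**Remarks:**

- **Threshold.** The rate is parametric if and only if $\lambda^2+3a\lambda\ge2ab+b^2/2$. For the exponential kernel this reads $\lambda\ge b/\sqrt2$. One exponential moment thus replaces the infinitely many in Chamakh and Szabó (2021, Theorem 3), and no smaller $\lambda$ suffices.
- **Faster than the embedding.** Put $p=2\lambda/b$, so that the assumption is $\mathbb E\|\varphi(X)\|^p\le L$. For $1<p<2$, the usual rate for a mean with $p$ moments is $N^{-(1-1/p)}$ (Devroye et al., 2016). The proof shows that $\mu_P$ cannot be estimated faster than this. For $a=0$, the squared MMD has the strictly better exponent $\min\{1/2,1-1/p^2\}$.
- **Endpoint.** At $\lambda=b/2$ we have $\gamma=0$, so no estimator is uniformly consistent. The same holds for the unsquared MMD, which is bounded on this class. For these kernels, the earlier $N^{-1/2}$ lower bounds over all distributions with an embedding are therefore valid but not attainable.

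### 4.3 Limit Laws for Gaussian Data

Let $d=1$, keep the kernel (3), and let $P=\mathcal N(m,\sigma^2)$. Put
$$r=b\sigma^2,\qquad\kappa=(a+b/2)\sigma^2,\qquad\nu=|m|/\sigma .$$
The embedding exists if and only if $r<1$. For $r<1/2$ we have $\mathbb Ek(X,X)<\infty$, and when $P=Q$ the statistics $NU_N$ and $NV_N$ have the classical weighted chi-square limits. We treat the remaining range.

For $1/2<r<1$, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and set
$$S=\lim_{t\to\infty}\Big(\sum_{\Gamma_i\le t}\Gamma_i^{-r}-\frac{t^{1-r}}{1-r}\Big),\qquad T=\sum_i\Gamma_i^{-2r}.\tag{4}$$
The variable $S$ is centered and $1/r$-stable. Let $(S_j,T_j)$ be independent copies of $(S,T)$, and let $Z_j$ be independent standard normal variables.

**Theorem 4 (Null distribution, Gaussian data).** *Let $P=Q=\mathcal N(m,\sigma^2)$.*

*(a) If $r=1/2$ and $\nu=0$, then both*
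$$\frac{NU_N}{(\log N)^{1/4}}\qquad\text{and}\qquad\frac{NV_N-2\sqrt{(\log N)/\pi}}{(\log N)^{1/4}}$$
*converge in distribution to the centered normal law with variance $2/\sqrt{\pi\kappa}$.*

*(b) If $r=1/2$ and $\nu>0$, put $v_N=e^{\nu\sqrt{2\log N}+\nu^2/2}/(\nu\sqrt{2\pi})$. Then*
$$NU_N/v_N\Rightarrow\sum_jw_j(Z_j^2-1),\qquad NV_N/v_N\Rightarrow\sum_jw_jZ_j^2,$$
*where the $w_j$ are the eigenvalues of the kernel $e^{-\kappa(s-s')^2}$ on $L^2((0,\infty),\nu e^{-\nu s}ds)$.*

*(c) If $1/2<r<1$, let $z_N$ be the upper $1/N$-quantile of $\mathcal N(0,1)$, and put $c_N=e^{r(\nu+z_N)^2/2}=N^{r+o(1)}$. Let $J=2$ if $\nu=0$, and $J=1$ otherwise. Then*
$$\frac{N^2}{c_N^2}\,(U_N,V_N)\Rightarrow\Big(\sum_{j\le J}(S_j^2-T_j),\ \sum_{j\le J}S_j^2\Big).$$

The threshold $1/\sqrt2$ of Theorem 3 already appears for a fixed pair of Gaussians.

**Corollary 2 (Gaussian alternatives).** *Let $a=0$, $P=\mathcal N(0,\sigma^2)$ and $Q=\mathcal N(0,\tau^2)$ with $\tau<\sigma$. If $r<1/\sqrt2$, then $\sqrt N(U_N-\theta(P))$ is asymptotically normal. If $1/\sqrt2<r<1$, then*
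$$Nc_N^{-r}\,(U_N-\theta(P))\Rightarrow2(S_1+S_2),$$
*where $S_1,S_2$ are defined by (4) with $r^2$ in place of $r$. In this case the error has order $N^{-(1-r^2)}(\log N)^{-r^2/2}$.*

Our last result compares the estimators of Section 3 on the same data.

**Corollary 3 (The analytical embedding can hurt).** *Let $P=Q=\mathcal N(m,\sigma^2)$. For every $K<\infty$,*
$$\lim_{r\uparrow1}\ \liminf_{N\to\infty}\ \Pr\big(|U_N|>K|U_N^{(2)}|\ \text{ and }\ V_N>KV_N^{(2)}\big)=1 .$$

**Remarks:**

- **Why the order reverses.** Since $U_N=\mathbb E[U_N^{(2)}\mid X_1,\dots,X_N]$, the mean absolute error of $U_N$ never exceeds that of $U_N^{(2)}$. Typical samples behave differently. The exact embedding includes the contribution of a far tail that a sample usually misses. Two samples miss the same tail, so this contribution cancels between them.
- **Scope.** The convergence experiment of Chamakh and Szabó (2021) has $r$ far below $1/2$, so it lies in the classical regime.
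- **Related literature.** Henze and Koch (2016) study a weighted $L^2$ statistic of the empirical moment generating function in its square-integrable range. Transitions from normal to stable limits are known for scalar sums of random exponentials (Ben Arous et al., 2005). Part (c) uses Poisson series as in LePage et al. (1981); see Dabrowski et al. (2002) for Poisson limits of U-statistics.

# Supplementary Material

## A PROOFS

### A.1 Proofs for General Tail Classes

We first linearize the functional.

**Lemma 1 (Polarization).** *Let $\mathcal C\subseteq\mathcal P$ be convex. If $P_0,P_1,R\in\mathcal C$ and $H^2(P_0,P_1)\le1/n$, then*
$$|\langle\mu_{P_0}-\mu_{P_1},\mu_R-\mu_Q\rangle|\le\tfrac52\,\omega(n).$$

*Proof.* Expanding the squares,
$$\theta\big(\tfrac{P_0+R}2\big)-\theta\big(\tfrac{P_1+R}2\big)=\tfrac14\big(\theta(P_0)-\theta(P_1)\big)+\tfrac12\langle\mu_{P_0}-\mu_{P_1},\mu_R-\mu_Q\rangle .$$
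Mixing with $R$ does not increase $H^2$ (Fact B1). Hence both differences of $\theta$ are at most $\omega(n)$ in absolute value. ∎

**Proof of Theorem 1.** Put $n=N/\delta$ and $\Omega=\frac52\omega(n)$, which we may assume finite. The set $\mathcal C=\{P':P'\preceq P\}$ is convex and contained in $\mathcal P$. Define
$$u(x)=P(|X|\ge|x|),\qquad A=\{x:u(x)\ge1/(2n)\}.$$
Then $D_{x,s}\in\mathcal C$ for $0\le s\le u(x)$. Moreover, $u(X)$ is a p-value, so $P(u(X)\le t)\le t$ for all $t\ge0$. It follows that $P(A^c)\le1/(2n)$ and, for $q>1$,
$$\int_Au^{-q}\,dP\le\int_0^1\max\{t,1/(2n)\}^{-q}\,dt\le\frac q{q-1}(2n)^{q-1}.\tag{5}$$

*Step 1: witness functions.* For $R\in\mathcal C$, let $f_R(x)=\langle\varphi(x)-\varphi(o),\mu_R-\mu_Q\rangle$. We claim that
$$\int_Af_R^2\,dP'\le4n\Omega^2\qquad\text{for all }R,P'\in\mathcal C.\tag{6}$$
For $x\in A$, Lemma 1 applied to $D_{x,1/(2n)}$ and $\delta_o$ gives $|f_R(x)|\le2n\Omega$. In particular the left side of (6), which we call $v$, is finite.

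Suppose that $v>4n\Omega^2$. Then $g=f_R\mathbb 1_A/\sqrt{nv}$ satisfies $|g|\le1$ and $\int g^2dP'=1/n$. With $\bar g=\int g\,dP'$, define
$$P_0=\tfrac12P'+\tfrac12\delta_o,\qquad P_1=\tfrac12(1+g)P'+\tfrac12(1-\bar g)\delta_o .$$
Both are probability measures, and both are $\preceq P'$. By Fact B1,
$$H^2(P_0,P_1)\le\tfrac12\int g^2dP'+\tfrac12\bar g^2\le1/n .$$
Since $f_R(o)=0$,
$$\langle\mu_{P_1}-\mu_{P_0},\mu_R-\mu_Q\rangle=\tfrac12\int gf_R\,dP'=\tfrac12\sqrt{v/n}>\Omega .$$
This contradicts Lemma 1 and proves (6).

*Step 2: the kernel.* For $y\in A$ we have $u(y)k_o(\cdot,y)=f_{D_{y,u(y)}}-f_{\delta_o}$. By (6) and the triangle inequality,
$$u(y)^2\int_Ak_o(x,y)^2\,dP'(x)\le16n\Omega^2\qquad\text{for all }P'\in\mathcal C.\tag{7}$$
Take $P'=P$, divide by $u(y)^2$, and integrate over $y\in A$. By (5) with $q=2$,
$$\int_A\int_Ak_o^2\,dP\,dP\le64n^2\Omega^2.\tag{8}$$
Taking instead $P'=D_{y,u(y)}$ in (7) gives $k_o(y,y)\le4\sqrt n\,\Omega\,u(y)^{-3/2}$. By (5) with $q=3/2$,
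$$\int_Ak_o(y,y)\,dP(y)\le12\sqrt2\,n\Omega\le17n\Omega.\tag{9}$$

*Step 3: truncation.* Replace each $X_i\notin A$ by $o$. Call the resulting law $\tilde P$ and the resulting statistics $\tilde U_N,\tilde V_N$. The sample is unchanged with probability at least $1-N/(2n)=1-\delta/2$. Also $\tilde P\in\mathcal C$ and $H^2(P,\tilde P)\le2P(A^c)\le1/n$, so
$$|\theta(\tilde P)-\theta(P)|\le\omega(n).$$

Apply (1) under $\tilde P$. Its two terms are centered and uncorrelated. The kernel of the second term is the double centering of $k_o$, and double centering is an orthogonal projection in $L^2(\tilde P\otimes\tilde P)$. Both $f_{\tilde P}$ and $k_o$ vanish when an argument equals $o$. Therefore (6) and (8) give
$$\mathbb E\big(\tilde U_N-\theta(\tilde P)\big)^2\le\frac4N\,4n\Omega^2+\frac2{N(N-1)}\,64n^2\Omega^2\le\frac{272\,\Omega^2}{\delta^2}\le\Big(\frac{17\Omega}\delta\Big)^2 .$$
By (2), $\tilde V_N\ge\tilde U_N$. By (2) and (9),
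$$\mathbb E(\tilde V_N-\tilde U_N)=\tfrac1N\,\mathbb E_{\tilde P}\|\varphi(X)-\mu_{\tilde P}\|^2\le\tfrac1N\,\mathbb E_{\tilde P}k_o(X,X)\le17\Omega/\delta .$$

Thus the larger of $|\tilde U_N-\theta(\tilde P)|$ and $|\tilde V_N-\theta(\tilde P)|$ has mean at most $34\Omega/\delta=85\,\omega(n)/\delta$. By Markov's inequality it exceeds $170\,\omega(n)/\delta^2$ with probability at most $\delta/2$. Adding the bias $\omega(n)$ and the probability that the sample changes completes the proof. ∎

**Proof of Theorem 2.** *Upper bound.* Since $\ell>2$, the number of blocks $B=\lceil\ell\rceil$ is at most $3\ell/2$. The block size $N'=\lfloor N/B\rfloor$ therefore satisfies $N'\ge2$ and $N'\ge N/(3\ell)$.

Put $C_0=171\cdot32^2$. By Theorem 1, each block estimate is within $C_0\,\omega(32N')\le C_0\,\omega(5N/\ell)$ of $\theta(P)$, except with probability $1/32$. The median can violate this bound only if at least $B/2$ blocks do. That event has probability at most $2^B32^{-B/2}\le e^{-B}\le\delta$.

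*Lower bound.* Let $n=5N/\ell$, and let $P_0,P_1\in\mathcal P$ satisfy $H^2(P_0,P_1)\le1/n$. We use Fact B1 and the inequality $1-x\ge4^{-x}$ on $[0,1/2]$. The two error probabilities of any test between $P_0^{\otimes N}$ and $P_1^{\otimes N}$ sum to at least
$$\tfrac12\big(1-\tfrac1{2n}\big)^{2N}\ge\tfrac12\,4^{-\ell/5}>\tfrac12\,\delta^{1/3}\ge2\delta .$$
An estimator with accuracy $\varepsilon<|\theta(P_0)-\theta(P_1)|/2$ at confidence $1-\delta$ would give a test whose errors sum to at most $2\delta$. Taking the supremum over pairs proves the claim. ∎

**Proof of Corollary 1.** The first inequality holds because one can simulate a sample from $Q$.

For the second, work on $\mathcal X^2$ with size $\max\{|x|,|y|\}$, feature map $\varphi(x)-\varphi(y)$ and target $\delta_{(o,o)}$. The functional at a law $\Pi$ with marginals $M,M'$ is then $\|\mu_M-\mu_{M'}\|^2$. Let $\mathcal P_2$ consist of all $\Pi$ such that $\Pi\preceq P\otimes P'$ for some $P,P'\in\mathcal P$.

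By a union bound, each marginal $M$ of such a $\Pi$ satisfies
$$\bar M:=\tfrac12(M+\delta_o)\preceq\tfrac12(P+P').$$
Hence $\bar M\in\mathcal P$, the marginals have embeddings, and $\mathcal P_2$ is a tail class. The functional equals $4\|\mu_{\bar M}-\mu_{\bar M'}\|^2$, so its difference between $\Pi_0$ and $\Pi_1$ is
$$4\Big\langle(\mu_{\bar M_0}-\mu_{\bar M_1})-(\mu_{\bar M_0'}-\mu_{\bar M_1'}),\ \sum_{i=0,1}\big[(\mu_{\bar M_i}-\mu_Q)-(\mu_{\bar M_i'}-\mu_Q)\big]\Big\rangle .$$
Marginalizing and mixing do not increase $H^2$, so Lemma 1 bounds each of the eight inner products. The modulus of $\mathcal P_2$ is therefore at most $80\,\omega$. Now apply the upper bound of Theorem 2 to $\mathcal P_2$ and its lower bound to $\mathcal P$. ∎

### A.2 Proof of the Rate for the Gaussian-Exponentiated Kernel

**Proof of Theorem 3.** By Theorem 2, it suffices to show that $\omega(n)\asymp n^{-\gamma}$ for $n\ge4$. Put
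$$\rho=\frac{a+b/2}{a+\lambda},\qquad\beta=\frac{(a+b/2)^2}{a+\lambda}-a,$$
so that $\gamma=\min\{1/2,1-\beta/\lambda\}$. Completing the square gives
$$k(x,y)\,e^{-\lambda|y|^2}=e^{\beta|x|^2}\,e^{-(a+\lambda)|y-\rho x|^2}.\tag{10}$$

*Upper bound.* By (10), every $R\in\mathcal P_{\lambda,L}$ satisfies
$$0\le\mu_R(x)\le Le^{\beta|x|^2}\le Le^{(1-\gamma)\lambda|x|^2}.$$
Let $P_0,P_1\in\mathcal P_{\lambda,L}$ have densities $p_0,p_1$ with respect to a common measure. Then
$$\theta(P_0)-\theta(P_1)=\int(\mu_{P_0}+\mu_{P_1}-2\mu_Q)(p_0-p_1).$$
Since $2\gamma\le1$, we have $|p_0-p_1|\le|\sqrt{p_0}-\sqrt{p_1}|^{2\gamma}(\sqrt{p_0}+\sqrt{p_1})^{2-2\gamma}$. Hölder's inequality yields
$$|\theta(P_0)-\theta(P_1)|\le2L\,\big(H^2(P_0,P_1)\big)^{\gamma}\Big(\int e^{\lambda|x|^2}\,2(p_0+p_1)\Big)^{1-\gamma}.$$
Hence $\omega(n)\le8L^2n^{-\gamma}$.

*Lower bound.* Let $c=\min\{1,L-1\}$. Then $D_{x,s}\in\mathcal P_{\lambda,L}$ whenever $s\le ce^{-\lambda|x|^2}$. Suppose that $D_{x,s}$, $D_{x,s'}$ and $D_{y,t}$ belong to this convex class and that $H^2(D_{x,s},D_{x,s'})\le1/n$. Applying Lemma 1 with $R=D_{y,t}$ and with $R=\delta_0$, and subtracting, gives
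$$5\,\omega(n)\ge|s-s'|\,t\,k_o(x,y)\ge|s-s'|\,t\,(k(x,y)-1).\tag{11}$$
The last step uses $k(\cdot,0)\le1$.

- **Case $\gamma<1/2$.** Choose $\lambda|x|^2=\log n$, $y=\rho x$, $s=c/(2n)$, $s'=0$ and $t=ce^{-\lambda|y|^2}$. Then $H^2\le2s\le1/n$, and (10) gives $t\,k(x,y)=cn^{1-\gamma}$. By (11),
$$5\,\omega(n)\ge\frac{c^2}{2n}(n^{1-\gamma}-1)\ge\frac{c^2}4\,n^{-\gamma}.$$
- **Case $\gamma=1/2$.** Choose $\lambda|x|^2=1$, $y=x$, $s=t=c/e$ and $s'=s(1-n^{-1/2})$. By Fact B1, $H^2\le s/(n(1-s))\le1/n$. By (11),
$$5\,\omega(n)\ge(c/e)^2(e^{b/\lambda}-1)\,n^{-1/2}.\qquad∎$$

For the remark on embeddings, take $\lambda|x|^2=\log n$. The embeddings of $D_{x,c/(2n)}$ and $\delta_0$ are at distance at least $\frac c{2n}(n^{1/p}-1)$. The testing argument in the proof of Theorem 2 then gives the lower bound of order $N^{-(1-1/p)}$.

### A.3 Proofs of the Limit Laws

After scaling and reflection, we may assume that $X\sim\mathcal N(\nu,1)$ and
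$$k(x,y)=W(x)W(y)\,e^{-\kappa(x-y)^2},\qquad W(x)=e^{rx^2/2}.$$
The statistics depend only on $k$. We may therefore take $\varphi(x)=W(x)\psi(x)$, where $\psi$ is the canonical feature map of the Gaussian kernel $e^{-\kappa(x-y)^2}$. Each translation $\psi(x)\mapsto\psi(x-t)$ extends to an isometry, and
$$\|\psi(x)\|=1,\qquad\|\psi(x)-\psi(y)\|^2\le2\min\{1,\kappa(x-y)^2\}.\tag{12}$$

By Mills' ratio, $\Pr(X>x+s/x)/\Pr(X>x)\to e^{-s}$ as $x\to\infty$, locally uniformly in $s$. If $\nu>0$, then also $\Pr(X<-x)=o(\Pr(X>x))$. Hence the tail of $W=W(X)$ is regularly varying with index $-1/r$.

**Proof of Theorem 4(a) and (b).** Here $r=1/2$. Put
$$t=\nu+\sqrt{2\log N},\qquad g_N=e^{\nu t-\nu^2/2}.$$
Then $W(t)^2=Ng_N$ and $N\Pr(|X|>t)\to0$. Let $\xi_i=\varphi(X_i)\mathbb 1\{|X_i|\le t\}$, $\eta_i=\xi_i-\mathbb E\xi_1$ and $\Delta=\mathbb E\xi_1-\mu_P$.

The product of $W(x)^2$ and the density of $X$ is $e^{\nu x-\nu^2/2}/\sqrt{2\pi}$. Thus $\tau_N:=\mathbb E\|\xi_1\|^2$ equals $2\sqrt{(\log N)/\pi}$ if $\nu=0$, and $\tau_N\sim v_N\asymp g_N$ if $\nu>0$. Moreover,
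$$\|\mathbb E\xi_1\|\le\mathbb EW<\infty,\qquad\mathbb E\|\eta_1\|^4\le16\,g_N\int_{-t}^te^{x^2/2}dx=O(Ng_N^2/t).\tag{13}$$
By Fact B3,
$$\|\Delta\|\le\mathbb E[W;|X|>t]=O\big(W(t)\Pr(|X|>t)\big),$$
so $N\|\Delta\|^2=o(g_N)$.

Let $U_N^\eta$ and $V_N^\eta$ be the U- and V-statistics with kernel $h_{ij}=\langle\eta_i,\eta_j\rangle$, and let $\bar\eta$ be the mean of the $\eta_i$. With probability tending to one no observation is truncated, and then
$$N(U_N-U_N^\eta)=N(V_N-V_N^\eta)=2N\langle\bar\eta,\Delta\rangle+N\|\Delta\|^2=o_P(\sqrt{\tau_Ng_N})+o(g_N).$$
This is negligible under the normalizations in both (a) and (b). We will also use
$$NV_N^\eta=(N-1)U_N^\eta+\frac1N\sum_i\|\eta_i\|^2.\tag{14}$$
By (13), the last term has mean $\tau_N+O(1)$ and variance $O(g_N^2/t)$.

*Part (a).* Now $g_N=1$. The operator $\mathbb E\,\xi_1\otimes\xi_1$ has the same non-zero spectrum as the integral operator with kernel $(2\pi)^{-1/2}e^{-\kappa(x-y)^2}$ on $L^2([-t,t])$. By Young's inequality its operator norm is at most $(2\kappa)^{-1/2}$. Its squared Hilbert–Schmidt norm is
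$$\frac1{2\pi}\iint_{[-t,t]^2}e^{-2\kappa(x-y)^2}dx\,dy\sim\frac t{\sqrt{2\pi\kappa}} .$$
The covariance operator $\Sigma_N$ of $\eta_1$ differs from this operator by a rank-one operator of bounded norm. Therefore
$$\mathbb Eh_{12}^2=\operatorname{tr}\Sigma_N^2\sim\frac t{\sqrt{2\pi\kappa}},\qquad\mathbb Eh_{12}h_{23}h_{34}h_{41}=\operatorname{tr}\Sigma_N^4=O(t).$$
From $|h_{ij}|\le\|\eta_i\|\|\eta_j\|$ and (13),
$$N^{-2}\,\mathbb Eh_{12}^4=O(t^{-2}),\qquad N^{-1}\,\mathbb Eh_{12}^2h_{13}^2=O(t).$$
All three fourth-order quantities are $o(t^2)$, so Fact B2 applies. Hence $NU_N^\eta$ is asymptotically normal, with variance asymptotic to
$$2\,\mathbb Eh_{12}^2\sim2\sqrt{(\log N)/(\pi\kappa)} .$$
The claim for $V_N$ follows from (14).

*Part (b).* Translate by $t$ and divide by $\sqrt{v_N}$. This sends $\xi_i$ to
$$\zeta_i=v_N^{-1/2}\,W(X_i)\,\psi(X_i-t)\,\mathbb 1\{|X_i|\le t\}.$$
We have $\mathbb E\zeta_1\to0$ and
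$$\mathbb E\,\zeta_1\otimes\zeta_1=\int_0^{2t}\nu e^{-\nu s}\,\psi(-s)\otimes\psi(-s)\,ds .$$
The covariance of $\zeta_1$ thus converges in trace norm to an operator $\Sigma$ with eigenvalues $w_j$ and trace one.

By (13), $\mathbb E\|\zeta_1-\mathbb E\zeta_1\|^4=o(N)$. Lyapunov's theorem therefore applies to every finite-dimensional projection of $N^{-1/2}\sum_i(\zeta_i-\mathbb E\zeta_1)$. Trace-norm convergence makes the complementary projections uniformly small in $L^2$. So this sum converges in law to $\mathcal N(0,\Sigma)$, which gives the limit of $NV_N^\eta/v_N$.

The last term of (14), divided by $v_N$, tends in probability to $1=\sum_jw_j$. This gives the limit of $NU_N^\eta/v_N$. ∎

**Proof of Theorem 4(c).** Put $\alpha=1/r\in(1,2)$ and $x_N=\nu+z_N$, so that $c_N=W(x_N)$. Define
$$W_i^\pm=W(X_i)\mathbb 1\{\pm X_i>0\},\qquad S_N^\pm=\frac1{c_N}\sum_i(W_i^\pm-\mathbb EW_1^\pm),\qquad T_N^\pm=\frac1{c_N^2}\sum_i(W_i^\pm)^2 .$$

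*Step 1: scalar limits.* For fixed $s>0$, the event $W>sc_N$ is the event $|X|>x_N+(\alpha\log s+o(1))/x_N$. Hence
$$N\Pr(W_1^+>sc_N)\to s^{-\alpha},\qquad N\Pr(W_1^->sc_N)\to s^{-\alpha}\,\mathbb 1\{\nu=0\}.$$
By Fact B3, there is a constant $C$ such that for every $\epsilon\in(0,1)$,
$$\limsup_N\frac N{c_N^2}\,\mathbb E[W^2;W\le\epsilon c_N]\le C\epsilon^{2-\alpha},\qquad\limsup_N\frac N{c_N}\,\mathbb E[W;W>c_N/\epsilon]\le C\epsilon^{\alpha-1}.\tag{15}$$

Since $W_i^+W_i^-=0$, the point processes $\{W_i^+/c_N\}$ and $\{W_i^-/c_N\}$ converge on $(0,\infty]$ to independent Poisson processes. Each limit is a copy of $\{\Gamma_i^{-r}\}$, except that the second is empty if $\nu>0$.

The sums and the sums of squares of the points above $\epsilon$ therefore converge jointly. By Fact B3, the centering of such a sum converges to $\epsilon^{1-\alpha}/(1-r)$, or to zero for the empty process. The first value is the centering in (4) at $t=\epsilon^{-\alpha}$. By (15), the points below $\epsilon$ contribute variance $O(\epsilon^{2-\alpha})$ to $S_N^\pm$ and mean $O(\epsilon^{2-\alpha})$ to $T_N^\pm$. Letting $\epsilon\downarrow0$ gives
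$$(S_N^+,T_N^+,S_N^-,T_N^-)\Rightarrow(S_1,T_1,S_2,T_2),$$
with the last pair replaced by $(0,0)$ if $\nu>0$.

*Step 2: reduction to two directions.* We claim that
$$\frac N{c_N}(\mu_{P_N}-\mu_P)=S_N^+\,\psi(x_N)+S_N^-\,\psi(-x_N)+o_P(1).\tag{16}$$
The remainder is $c_N^{-1}\sum_i(\chi(X_i)-\mathbb E\chi(X))$, where $\chi(x)=W(x)[\psi(x)-\psi(\operatorname{sgn}(x)x_N)]$. We split $\chi$ into three parts and use (12).

- The part with $W\le\epsilon c_N$ contributes $O(\epsilon^{2-\alpha})$ in mean square, by (15).
- The part with $W>c_N/\epsilon$ contributes $O(\epsilon^{\alpha-1})$ in mean norm, by (15).
- The remaining event has probability $O_\epsilon(1/N)$. On it, $W\le c_N/\epsilon$ and $\big||x|-x_N\big|=O_\epsilon(1/x_N)$. This part contributes $O_\epsilon(1/x_N)$ in mean norm.

Letting $N\to\infty$ and then $\epsilon\downarrow0$ proves (16).

*Step 3: conclusion.* The unit vectors $\psi(\pm x_N)$ are asymptotically orthogonal. So (16) gives
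$$N^2V_N/c_N^2=(S_N^+)^2+(S_N^-)^2+o_P(1).$$
Finally,
$$N(N-1)U_N=N^2V_N-\sum_i\|\varphi(X_i)-\mu_P\|^2 .$$
The last sum is $c_N^2(T_N^++T_N^-)+O_P(N)$, and $N=o(c_N^2)$. Step 1 completes the proof. ∎

**Proof of Corollary 2.** After scaling,
$$f(x):=(\mu_P-\mu_Q)(x)=e^{r^2x^2/2}-e^{r^2(\tau/\sigma)^2x^2/2}.$$
By (1),
$$U_N-\theta(P)=\frac2N\sum_i\big(f(X_i)-\mathbb Ef(X)\big)+U_N^0 .$$
By Theorem 4 and the classical case, $U_N^0=O_P(N^{-\min\{1,2-2r\}+\epsilon})$ for every $\epsilon>0$.

If $r<1/\sqrt2$, then $\mathbb Ef(X)^2<\infty$ and $2-2r>1/2$. The central limit theorem gives the first claim.

If $r>1/\sqrt2$, then $f\ge0$ and $f(x)\sim e^{r^2x^2/2}$ as $|x|\to\infty$. Step 1 of the preceding proof uses only tail asymptotics. It therefore applies to $f$, with $r^2$ in place of $r$ and $c_N^r$ in place of $c_N$. The term $U_N^0$ is negligible because $2-2r>1-r^2$. ∎

**Proof of Corollary 3.** Let $U_N'$ be the semi-explicit statistic of the second sample. Then
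$$U_N^{(2)}=U_N+U_N'-2\langle\mu_{P_N}-\mu_Q,\mu_{Q_N}-\mu_Q\rangle .$$
Apply (16) to both samples, and let primes denote independent copies. Jointly with the limit in Theorem 4(c),
$$\frac{N^2}{c_N^2}\big(U_N^{(2)},V_N^{(2)}\big)\Rightarrow\Big(\sum_{j\le J}\big[(S_j-S_j')^2-T_j-T_j'\big],\ \sum_{j\le J}(S_j-S_j')^2\Big).\tag{17}$$

Let $\mathsf N$ be the counting measure of the $\Gamma_i$. From (4),
$$S=S^\circ-\frac1{1-r},\qquad S^\circ=\sum_{\Gamma_i\le1}\Gamma_i^{-r}+\int_1^\infty t^{-r}\,(\mathsf N(dt)-dt).$$
For $r\in[3/4,1)$, the first sum is at most $\sum_{\Gamma_i\le1}\Gamma_i^{-1}$. The integral is centered with variance $1/(2r-1)\le2$. Also $T\le\sum_i\max\{\Gamma_i^{-2},\Gamma_i^{-3/2}\}<\infty$. Hence $(S^\circ,T)$ is tight as $r\uparrow1$.

The shift $1/(1-r)$ cancels in (17), so both limits there remain tight. In contrast, each limit in Theorem 4(c), multiplied by $(1-r)^2$, tends in probability to $J\ge1$. The event in the corollary is defined by an open set, so the portmanteau theorem finishes the proof. ∎

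## B EXTERNAL STATEMENTS

**Fact B1 (Hellinger distance; see Tsybakov, 2009, Section 2.4).** On finite measures, $H^2$ is jointly convex and homogeneous of degree one, hence subadditive. It does not increase under measurable maps. One has $H^2(M,(1+g)M)\le\int g^2dM$ for $g\ge-1$, and $H^2(P_0,P_1)\le2\sup_E|P_0(E)-P_1(E)|$. The two error probabilities of any test between $P_0^{\otimes N}$ and $P_1^{\otimes N}$ sum to at least $\frac12(1-H^2(P_0,P_1)/2)^{2N}$.

**Fact B2 (de Jong, 1987, Proposition 3.2, i.i.d. case).** Let the $X_i$ be i.i.d., and let $h_{ij}=h_N(X_i,X_j)$ be symmetric with $\mathbb E[h_{12}\mid X_1]=0$ and $s_N^2=\mathbb Eh_{12}^2>0$. Suppose that
$$N^{-2}\,\mathbb Eh_{12}^4,\qquad N^{-1}\,\mathbb Eh_{12}^2h_{13}^2,\qquad\mathbb Eh_{12}h_{23}h_{34}h_{41}$$
are all $o(s_N^4)$. Then $\binom N2^{-1/2}s_N^{-1}\sum_{i<j}h_{ij}\Rightarrow\mathcal N(0,1)$.

**Fact B3 (Karamata's theorem and Poisson convergence; Resnick, 2007, Chapters 2 and 5).** Let $W\ge0$ have a regularly varying tail with index $-\alpha$. As $w\to\infty$,
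$$\mathbb E[W;W>w]\sim\tfrac\alpha{\alpha-1}\,w\Pr(W>w)\quad\text{if }\alpha>1,$$
$$\mathbb E[W^2;W\le w]\sim\tfrac\alpha{2-\alpha}\,w^2\Pr(W>w)\quad\text{if }\alpha<2 .$$
For row-wise i.i.d. points $\zeta_{N,1},\dots,\zeta_{N,N}$, if $N\Pr(\zeta_{N,1}\in\cdot)$ converges vaguely to a Radon measure, then $\sum_i\delta_{\zeta_{N,i}}$ converges in law to the Poisson process with that intensity.
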